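# Individual rates of convergence in pattern recognition for invariant convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the best polynomial rate of classification attainable for each fixed distribution of a class with the minimax $L_1$ rate of regression estimation. The classes of regression functions are closed, convex and symmetric, and the distribution of the observation is fixed.

Suppose that the observation is uniform on a homogeneous space of a compact Lie group, such as a torus or a sphere. We prove that the two rates have the same exponent for every invariant class with at least one member that is not infinitely differentiable. Neither bump functions nor entropy conditions are needed. The exponents also agree for every compactly supported observation in $\mathbb R^d$, if the class is stable under smooth multipliers, its smooth members are dense, and its regression exponent is below $1/2$.

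On a connected homogeneous space of an arbitrary compact metrizable group, the classification exponent of an invariant class with a nonconstant member is at most twice its regression exponent. This bound is attained on the infinite-dimensional torus. For general convex symmetric classes no such bound exists.

**Keywords:** individual rates of convergence, nonparametric pattern recognition, convex classes, invariance.

## 1 Introduction

Let the observation $X$ have a known distribution $\mu$, and let the label $Y$ take the values $\pm1$. The distribution of $(X,Y)$ is then determined by the regression function $f(x)=\mathbf E\{Y|X=x\}$. Write $\|\cdot\|_q$ for the norm of $L_q(\mu)$. The error probability of a decision $g$ exceeds the Bayes error $L^*$ by

$$\mathbf P\{g(X)\ne Y\}-L^*=\frac12\int(|f|-gf)\,d\mu. \tag{1}$$

A rule $g_n$ chooses a decision from a sample $D_n$ of $n$ independent copies of $(X,Y)$. Its conditional error probability given $D_n$ is denoted by $L_n$.

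If $g_n$ is the sign of an estimate $f_n$, then (1) gives

$$L_n-L^*\le\|f_n-f\|_1. \tag{2}$$

A classifier needs only the sign of $f$, so one may hope to do much better than (2). For a fixed distribution, the excess error of a consistent plug-in rule is indeed of smaller order than the root mean squared $L_2$ error of its estimate (Devroye, Györfi and Lugosi [9, Chapter 6]).

Yang [16] showed that this gain disappears in the minimax sense for classes that contain suitable hypercubes of bump functions. Antos [1] showed that, for classes containing such cubes at infinitely many scales at once, the gain can be arbitrarily small even for a fixed distribution.

We ask which properties of a class are responsible for the second phenomenon. Convexity and symmetry alone turn out to be insufficient. Adding invariance under a transitive compact Lie group is enough, at the level of exponents, unless the whole class is infinitely differentiable. Under an infinite-dimensional group the rate can be squared.

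## 2 Lower bounds

**Definition 1** *A nonempty set $\mathcal F$ of measurable functions, bounded by one almost everywhere, is* **admissible** *if it is convex, closed in $L_1(\mu)$, and $\mathcal F=-\mathcal F$. For a measurable set $U$ let*

$$R_n(\mathcal F,U)=\inf_{f_n}\sup_{f\in\mathcal F}\mathbf E\int_U|f_n-f|\,d\mu .$$

*We omit $U$ when it is the whole space. The* **regression exponent** *of $\mathcal F$ is*

$$a(\mathcal F)=\inf\{b:\ R_n(\mathcal F)\ge n^{-b}\text{ for infinitely many }n\}.$$

In terms of the a posteriori probability $(1+f)/2$, the symmetry is about the level $1/2$. Every admissible class other than $\{0\}$ has $a(\mathcal F)\le1/2$, see (P3) in Section 3.

**Definition 2** *As in [1], a positive sequence $\{r_n\}$ is an* **individual lower rate** *for $\mathcal F$ if*

$$\inf_{\{g_n\}}\sup_{f\in\mathcal F}\limsup_{n\to\infty}\frac{\mathbf EL_n-L^*}{r_n}>0 .$$

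*The* **individual classification exponent** *$c(\mathcal F)$ is the infimum of those $\gamma$ for which $\{n^{-\gamma}\}$ is an individual lower rate, with $\inf\emptyset=\infty$.*

Thus for $\gamma<c(\mathcal F)$ some sequence of rules has excess error $O(n^{-\gamma})$ at every $f\in\mathcal F$, and for $\gamma>c(\mathcal F)$ none does. By (2),

$$c(\mathcal F)\ge a(\mathcal F). \tag{3}$$

Lower bounds for a fixed distribution go back to Birgé [5] in density estimation. For regression see Antos, Györfi and Kohler [2] and, for kernel classes, Caponnetto and De Vito [7]. Antos and Lugosi [3], Bousquet et al. [6], and Hanneke and Moran [12] treat classes of decisions with an unrestricted distribution of $X$. Audibert and Tsybakov [4] obtain minimax rates under a margin condition.

The closest result is that of Antos [1]. For his cubic classes of smoothness $\beta$ on $[0,1]^d$, every sequence $o(n^{-\beta/(2\beta+d)})$ is an individual lower rate. His proof reserves a separate region for each scale, so that the perturbations already made do not move $f$ away from zero where the later ones are placed. This is impossible if the class has no members with small support.

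We use a single zero of high order in place of these regions. Keeping such a zero imposes only finitely many linear conditions, and it makes $f$ negligible on a comparatively large set. The following condition expresses what is needed.

**Assumption 1** *(with exponent $b$) There are a convex symmetric set $S\subset\mathcal F$, dense in $\mathcal F$, and a linear map $\Lambda$ from the span of $S$ to a finite-dimensional space, with the following property. For every $f\in S_0=S\cap\ker\Lambda$ there is a constant $A$ such that*

$$R_n\big(\mathcal F,\{|f|\le A/n\}\big)\ge n^{-b}\qquad\text{for infinitely many }n .$$

The map $\Lambda$ need not be continuous. For example, it may evaluate derivatives of much higher order than the smoothness of the class.

**Theorem 1** *If an admissible class $\mathcal F$ satisfies Assumption 1 with $b<1/2$, then $c(\mathcal F)\le b$.*

Let a compact metrizable group $G$ act continuously and transitively on a compact metric space $M$. Whenever such an action is given, $\mu$ is the invariant probability measure on $M$. A class is *invariant* if it contains $f\circ u$ whenever it contains $f$ and $u\in G$. "Smooth" always means $C^\infty$. Here is our main result.

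**Theorem 2** *Let a compact Lie group act smoothly and transitively on a compact manifold $M$ of dimension $d\ge1$, and let $\mathcal F$ be admissible and invariant. Suppose that some member of $\mathcal F$ is not almost everywhere equal to a smooth function, or that $a(\mathcal F)<1/2$. Then*

$$c(\mathcal F)=a(\mathcal F).$$

REMARK 1. The exponent need not be known in order to apply the theorem. For instance, it applies to the closed convex hull of the functions $\pm\max(w\cdot x,0)$, $|w|=1$, on a sphere. The hypothesis cannot simply be dropped: the constants in $[-1,1]$ have $a=1/2$ and $c=\infty$.

For kernel classes the exponent is explicit, whichever frequencies the kernel contains.

**Corollary 1** *In the setting of Theorem 2, let $k$ be a continuous positive semidefinite kernel with $k(ux,uy)=k(x,y)$ for all $u\in G$ and $k(x,x)\le1$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, and suppose that*

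$$p=\liminf_{j\to\infty}\frac{\log(1/\lambda_j)}{\log j}<\infty. \tag{4}$$

*Then the unit ball of its reproducing kernel Hilbert space has $c=a=p/(2p+2)$.*

If the class can be localized, invariance is unnecessary and $\mu$ may be any compactly supported distribution.

**Theorem 3** *Let $\mu$ have compact support in $\mathbb R^d$, and let $\mathcal F$ be an admissible class whose smooth members are dense in it. Suppose that, for some $s$ and $A$, we have $\psi\mathcal F\subset A\|\psi\|_{C^s}\mathcal F$ for every smooth compactly supported $\psi$. If $a(\mathcal F)<1/2$, then $c(\mathcal F)=a(\mathcal F)$.*

These results give the individual lower rates $n^{-a-\epsilon}$ for every $\epsilon>0$. For cubic classes the conclusion of [1] is finer. In the generality of Theorem 2, however, the fixed $\epsilon$ is necessary.

**Theorem 4** *For every $a\in(1/4,1/2)$ there are an admissible translation invariant class $\mathcal F$ on the two-dimensional torus, with $a(\mathcal F)=a$, and a sequence of rules such that every $f\in\mathcal F$ satisfies*

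$$\mathbf EL_n-L^*=O\big(n^{-a-\epsilon(f)}\big)\qquad\text{for some }\epsilon(f)>0 .$$

*Hence no sequence $n^{-a-\epsilon_n}$ with $\epsilon_n\to0$ is an individual lower rate for $\mathcal F$.*

No nonzero member of this class vanishes on a set of positive measure. In particular, Theorem 2 covers classes without any bump functions.

Next we examine the role of the dimension of the group. The dimension of a compact abelian group is the torsion-free rank of its group of characters.

**Theorem 5** *Let $G$ be a compact metrizable group.*

*(i) If $G$ acts continuously and transitively on a connected compact metric space, then every admissible invariant class with a nonconstant member satisfies*

$$a(\mathcal F)\le c(\mathcal F)\le2a(\mathcal F).$$

*(ii) Let $G$ be abelian and act on itself. If $G$ is finite-dimensional, then $c(\mathcal F)=a(\mathcal F)$ for every admissible invariant class with $a(\mathcal F)<1/2$. If $G$ is infinite-dimensional, then for every $a\in(1/4,1/2)$ there is such a class with $a(\mathcal F)=a$ and $c(\mathcal F)\ge2a$.*

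The infinite-dimensional torus is connected, so the factor 2 in (i) is attained. Finally, admissibility alone gives no comparison in this direction.

**Theorem 6** *Let $\mu$ be uniform on $[0,1)$ and let $r_n\to0$. There is a compact admissible class with $R_n(\mathcal F)\ge r_n$ for all large $n$ and $c(\mathcal F)=\infty$.*

## 3 Proofs

A *procedure* is a measurable function $\varphi(x,D_n)$ with values in $[-1,1]$. Its regression and classification losses on $U$ are

$$\int_U|\varphi-f|\,d\mu\qquad\text{and}\qquad\ell_U(\varphi,f)=\frac12\int_U(|f|-\varphi f)\,d\mu .$$

For a set $S$ of functions bounded by one, let $R_n(S,U)$ and $C_n(S,U)$ be the corresponding minimax risks. They are nonincreasing in $n$ and nondecreasing in $U$, and $C_n\le R_n$. Both losses are convex in $\varphi$, so auxiliary randomization does not reduce the minimax risks. We use four elementary properties.

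**(P1) Continuity.** The samples under $f$ and $f'$ are at total variation distance at most $n\|f-f'\|_1/2$. Hence either risk of a fixed procedure changes by at most $(n+1)\|f-f'\|_1$. In particular, passing to a dense subset changes neither $R_n$ nor $C_n$.

**(P2) Relabelling.** Let $w$ and $v\ge0$ be known functions with $|w|+v\le1$. Keep each label with probability $v(X)$, and otherwise replace it by a label with mean $w(X)/(1-v(X))$. This turns a sample for $h$ into a sample for $w+vh$. For $|t|\le1$, the function $z\mapsto(|z|-tz)/2$ is nonnegative, positively homogeneous and 1-Lipschitz. Therefore, if $v$ equals a constant $\delta$ on $U$,

$$C_n(w+vS)\ge\delta\,C_n(S,U)-\int_U|w|\,d\mu. \tag{5}$$

**(P3) Two points.** Suppose that $\pm h\in S$ and $|h|\le1/(2\sqrt n)$. The squared Hellinger affinity of the two samples is at least $(1-1/(4n))^n\ge3/4$, so their total variation distance is at most $1/2$. Since $\ell_U(\varphi,h)+\ell_U(\varphi,-h)=\int_U|h|\,d\mu$,

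$$C_n(S,U)\ge\frac14\int_U|h|\,d\mu. \tag{6}$$

**(P4) Averaging.** If $\mathcal F$ is invariant, then for every Borel set $U$

$$R_n(\mathcal F,U)\ge\mu(U)R_n(\mathcal F),\qquad C_n(\mathcal F,U)\ge\mu(U)C_n(\mathcal F). \tag{7}$$

To see this, let $\mu(U)>0$ and let $\varphi$ have maximal risk $\rho$ on $U$. Moving the sample points by $u\in G$ gives a sample $uD_n$ for $f\circ u^{-1}$. Put

$$\bar\varphi(x,D_n)=\frac1{\mu(U)}\int_G I_U(ux)\,\varphi(ux,uD_n)\,du .$$

We have $\int_GI_U(ux)\,du=\mu(U)$ for every $x$. Convexity and Fubini's theorem thus show that $\bar\varphi$ has risk at most $\rho/\mu(U)$ on the whole space.

The first lemma says that finitely many linear conditions do not remove nonparametric difficulty. Its selection step is the minimum distance method of Yatracos [17], see also Devroye and Lugosi [10].

**Lemma 1** *Let $S$ be a convex symmetric set of functions bounded by one, let $\Lambda:\operatorname{span}S\to\mathbb R^K$ be linear, and put $S_0=S\cap\ker\Lambda$. For all $U$ and $n\ge2$,*

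$$R_{2n}(S,U)\le9R_n(S_0,U)+A_K\sqrt{\frac{\log n}{n}},$$

*where $A_K$ depends only on $K$.*

PROOF. The gauge of $\Lambda(S)$ is a seminorm on its span. Apply the volume bound for separated sets in the quotient by its null space. We obtain $f_1,\dots,f_Q\in S$, with $Q\le(1+4n^2)^K$, whose images form a $1/(2n^2)$-net of $\Lambda(S)$. Thus for each $f\in S$ there are an index $j$ and $e\in n^{-2}S$ with $\Lambda(f-f_j-e)=0$. By convexity and symmetry,

$$(f-f_j-e)/3\in S_0 .$$

Take an estimate with maximal risk $\rho$ for $S_0$ on $U$. For each $i$, relabel the first $n$ observations into a sample for $(f-f_i)/3$, and apply the estimate to get $h_i$. Put $\varphi_i=f_i+3h_i$, and write $\|\cdot\|_U$ for the $L_1$ norm on $U$. For the index $j$ above, (P1) gives

$$\mathbf E\|\varphi_j-f\|_U\le3\rho+2/n .$$

Let $s_{kl}=I_U\operatorname{sign}(\varphi_k-\varphi_l)$, and let $\hat s_{kl}$ be the average of $Ys_{kl}(X)$ over the other $n$ observations. Choose $\hat\jmath$ to minimize

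$$T(i)=\max_{k,l}\Big|\int\varphi_is_{kl}\,d\mu-\hat s_{kl}\Big| .$$

With $\Delta=\max_{k,l}|\int fs_{kl}\,d\mu-\hat s_{kl}|$, we have

$$\|\varphi_{\hat\jmath}-\varphi_j\|_U\le T(\hat\jmath)+T(j)\le2T(j)\le2\|\varphi_j-f\|_U+2\Delta .$$

Hoeffding's lemma gives $\mathbf E\Delta\le\sqrt{2\log(2Q^2)/n}$. Hence the risk of $\varphi_{\hat\jmath}$ is at most $9\rho+6/n+2\sqrt{2\log(2Q^2)/n}$, and truncation to $[-1,1]$ does not increase it. □

The next lemma converts difficulty of estimation on $U$ into difficulty of classification on the same set. Estimating probabilities by repeated classification is a known idea (Langford and Zadrozny [13]). We apply the classifier to residuals, as in boosting. The number of steps is controlled by an elementary form of the martingale cotype inequality for $L_p$ (cf. Pisier [15]).

**Lemma 2** *There is an absolute constant $A_0$ such that, for every convex symmetric set $S$ of functions bounded by one, every $U$, and all $n\ge3$ and $N\ge A_0n\log^2n$,*

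$$R_N(S,U)\le8C_n(S,U)+1/n .$$

PROOF. Let $\nu$ be the joint distribution of $(X,D_N)$ when $f=0$. The procedures form a weakly compact convex subset of $L_2(\nu)$. Each risk is convex and norm continuous on this set, hence weakly lower semicontinuous. By the minimax theorem [11], $R_N(S,U)$ is the supremum of the Bayes risks of finitely supported priors on $S$.

Draw $f$ from such a prior and divide the observations into blocks of length $n$. Let $m_t\in S$ be the posterior mean of $f$ after $t$ blocks, and set

$$\rho_t=\mathbf E\int_U|f-m_t|\,d\mu,\qquad d_t=\mathbf E\int_U|m_{t+1}-m_t|\,d\mu .$$

Relabel block $t+1$ into a sample for $(f-m_t)/2\in S$. Apply to it a procedure $\varphi$ whose maximal classification risk for $S$ on $U$ is $C'$. Then

$$\rho_t-4C'\le\mathbf E\int_U(f-m_t)\varphi\,d\mu=\mathbf E\int_U(m_{t+1}-m_t)\varphi\,d\mu\le d_t ,$$

because $\varphi$ depends only on the first $t+1$ blocks and on independent randomization. Consequently

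$$\rho_t\le4C_n(S,U)+d_t. \tag{8}$$

We claim that, whenever $\rho_s\ge1/n$,

$$\sum_{t\ge s}d_t^2\le4e\,\rho_s^2\log n. \tag{9}$$

Put $q=1/\log n\in(0,1)$, $Z_t=m_t-m_s$ and $W_t=|Z_t|+|Z_{t+1}|$. For $t\ge s$, the martingale $Z_t$ satisfies $|Z_t|\le2$ and $\mathbf E\int_U|Z_t|\,d\mu\le\rho_s$. The second derivative of $|z|^{1+q}$ is at least $qW_t^{q-1}$ between $Z_t$ and $Z_{t+1}$. Apply Taylor's formula and sum over $t$. The linear terms have mean zero, so

$$\frac q2\sum_{t\ge s}\mathbf E\int_U(Z_{t+1}-Z_t)^2W_t^{q-1}\,d\mu\le\sup_{t\ge s}\mathbf E\int_U|Z_t|^{1+q}\,d\mu\le2^q\rho_s .$$

Here the integrand is read as zero where $W_t=0$. Jensen's inequality gives $\mathbf E\int_UW_t^{1-q}\,d\mu\le(2\rho_s)^{1-q}$. By the Cauchy–Schwarz inequality, $\sum_{t\ge s}d_t^2\le4\rho_s^{2-q}/q$. Since $\rho_s^{-q}\le e$, this proves (9).

Let $T=\lceil16e\log n\rceil$. By (8) and (9), if $\rho_s\ge1/n$, then some $t\in[s,s+T)$ satisfies

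$$\rho_t\le4C_n(S,U)+\rho_s/2 .$$

Start from $\rho_0\le1$ and take this step $\lceil\log_2n\rceil$ times, stopping earlier if $\rho_t<1/n$. We reach $t\le T\lceil\log_2n\rceil$ with $\rho_t\le8C_n(S,U)+1/n$. For a suitable $A_0$, the estimate $m_t$ uses at most $N$ observations, so this bounds the Bayes risk. □

We will apply Lemma 2 with

$$n(N)=\lfloor N/\log^3N\rfloor=N^{1-o(1)} ,$$

for which $A_0\,n(N)\log^2n(N)\le\lfloor N/2\rfloor$ when $N$ is large.

The passage to a fixed distribution is the classical condensation of singularities.

**Lemma 3** *Let $\mathcal A$ be a nonempty subset of an admissible class $\mathcal F$. Suppose that for every $f\in\mathcal A$ and $\delta>0$*

$$C_n\big(\{h\in\mathcal A:\|h-f\|_1\le\delta\}\big)>n^{-\gamma}\qquad\text{for infinitely many }n .$$

*Then $c(\mathcal F)\le\gamma$.*

PROOF. Fix a sequence of rules. In the $L_1$ closure of $\mathcal A$, let $O_k$ be the set of functions whose expected excess error is greater than $n^{-\gamma}$ for some $n\ge k$. It is open by (P1) and dense by hypothesis. By Baire's theorem some function lies in every $O_k$. This function belongs to $\mathcal F$, and its limit superior in Definition 2 is at least one. □

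PROOF OF THEOREM 1. Fix $f\in S_0$. Let $N$ be large and such that $R_N(\mathcal F,U)\ge N^{-b}$ for $U=\{|f|\le A/N\}$. Put $n=n(N)$. By (P1) and Lemmas 1 and 2,

$$N^{-b}\le R_N(S,U)\le72\,C_n(S_0,U)+\frac9n+O\Big(\sqrt{\frac{\log N}N}\Big).$$

As $b<1/2$, we get $C_n(S_0,U)\ge N^{-b}/100$ for all large $N$ of this kind.

For $0<\delta<1$, the set $(1-\delta)f+\delta S_0$ is contained in $S_0$ and lies within distance $2\delta$ of $f$. By (5),

$$C_n\big((1-\delta)f+\delta S_0\big)\ge\frac{\delta N^{-b}}{100}-\frac AN .$$

For any $\gamma>b$ the right side eventually exceeds $n^{-\gamma}$. Apply Lemma 3 with $\mathcal A=S_0$. □

PROOF OF THEOREM 2. Let $S$ consist of the smooth members of $\mathcal F$. If $\psi_k$ is a smooth approximate identity on $G$ and $f\in\mathcal F$, then the functions

$$x\mapsto\int_G\psi_k(u)f(u^{-1}x)\,du \tag{10}$$

are smooth and converge to $f$ in $L_1$. They belong to $\mathcal F$, since it is closed, convex and invariant. So $S$ is dense.

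Fix $x_0\in M$ and a chart centered there. In this chart $\mu$ has a smooth positive density. For an integer $m$, let $\Lambda f$ list the partial derivatives of $f$ at $x_0$ of orders $0,\dots,m-1$. Put $S_0=S\cap\ker\Lambda$, and let $U_n$ be the coordinate ball of radius $n^{-1/m}$. By Taylor's theorem, each $f\in S_0$ has a constant $A_f$ such that

$$|f|\le A_f/n\quad\text{on }U_n\qquad\text{for all large }n. \tag{11}$$

*Case $a(\mathcal F)<1/2$.* Given $b\in(a(\mathcal F),1/2)$, choose $m$ with $a(\mathcal F)+d/m<b$. Since $\mu(U_n)$ is of order $n^{-d/m}$, (7) gives $R_n(\mathcal F,U_n)\ge n^{-b}$ for infinitely many $n$. By (11), Assumption 1 holds. Theorem 1 and (3) give the assertion.

*Case $a(\mathcal F)=1/2$.* Now $\mathcal F$ has a member that is not smooth. Suppose that every partial derivative at $x_0$ were bounded on $S$. By invariance and the compactness of $G$, the set $S$ would be bounded in every $C^s(M)$. By the Arzelà–Ascoli theorem its $L_1$ closure would consist of smooth functions, a contradiction. So some functional $f\mapsto\partial^\alpha f(x_0)$ is unbounded on $S$. Put $s=|\alpha|$ and take $m>2(s+d)$.

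Let $Z$ be the null space of the gauge of $\Lambda(S)$, so that $Z\subset\Lambda(S)$. If the coordinate indexed by $\alpha$ vanished on $Z$, it would define a linear functional on the finite-dimensional normed quotient, and would be bounded on $\Lambda(S)$. Hence there is $z\in Z$ with $z_\alpha\ne0$. Choose $\theta,\theta_n\in S$ with $\Lambda\theta=z$ and $\Lambda\theta_n=nz$, and set

$$h_n=\frac{\theta-\theta_n/n}{4\sqrt n}\in S_0 .$$

The fixed function $\theta$ vanishes at $x_0$ to order at most $s$. Therefore $\int_{U_n}|\theta|\,d\mu\ge\kappa n^{-(s+d)/m}$ for some $\kappa>0$ and all large $n$. Also $|\theta_n|\le1$ and $|h_n|\le1/(2\sqrt n)$. By (6),

$$C_n(S_0,U_n)\ge\frac\kappa{32}\,n^{-1/2-(s+d)/m}$$

for all large $n$. For $f\in S_0$ and $0<\delta<1$, (5) and (11) now give

$$C_n\big((1-\delta)f+\delta S_0\big)\ge\frac{\delta\kappa}{32}\,n^{-1/2-(s+d)/m}-\frac{A_f}n .$$

Lemma 3 yields $c(\mathcal F)\le1/2+(s+d)/m$. Let $m\to\infty$ and use (3). □

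PROOF OF THEOREM 3. Fix $\gamma>a(\mathcal F)$. Choose $b<1/2$ and $\epsilon>0$ such that $a(\mathcal F)+\epsilon d<b$ and $b+\epsilon s<\gamma$.

The support of $\mu$ is covered by $O(N^{\epsilon d})$ balls of radius $N^{-\epsilon}$. Estimates on disjoint sets can be combined, so $R_N(\mathcal F,U)$ is subadditive in $U$. Thus for infinitely many $N$ one of these balls, $B_N$, satisfies $R_N(\mathcal F,B_N)\ge N^{-b}$. Passing to a subsequence, assume that the centers $x_N$ converge to a point $x_0$.

Suppose first that $|x_N-x_0|\le3N^{-\epsilon}$ infinitely often. Let $S$ consist of the smooth members, and let $\Lambda$ list the derivatives at $x_0$ of order less than $m$, where $m>1/\epsilon$. Each $f\in S\cap\ker\Lambda$ is $O(1/N)$ on these balls. So Assumption 1 holds, and $c(\mathcal F)\le b<\gamma$.

Otherwise, let $\mathcal A$ be the convex set of those members of $\mathcal F$ which vanish in a neighborhood of $x_0$. Take a smooth $\psi_N$ with values in $[0,1]$, equal to one on $B_N$, supported in the doubled ball, and with $\|\psi_N\|_{C^s}=O(N^{\epsilon s})$. For large $N$ we have $\tau_N\psi_N\mathcal F\subset\mathcal A$, where $\tau_N\le1$ is of order $N^{-\epsilon s}$.

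Any fixed $f\in\mathcal A$ vanishes on $B_N$ for large $N$. With $n=n(N)$ and $0<\delta<1$, inequality (5) and Lemma 2 give

$$C_n\big((1-\delta)f+\delta\tau_N\psi_N\mathcal F\big)\ge\delta\tau_NC_n(\mathcal F,B_N)\ge\frac{\delta\tau_N}8\Big(N^{-b}-\frac1n\Big)>n^{-\gamma}$$

for all large $N$ in the subsequence. Lemma 3 gives $c(\mathcal F)\le\gamma$ in this case too. □

The regression exponent of the kernel classes follows from a standard Fano argument, which we give for the $L_1$ loss.

**Lemma 4** *Let $\phi_1,\phi_2,\dots$ be orthonormal in $L_2(\mu)$, and let $\lambda_j\downarrow0$ satisfy (4) with $p>0$. Suppose that $\sum_j\lambda_j\phi_j^2\le1$ and that $\sum_{\lambda_j\ge t}\phi_j^2$ is constant for every $t>0$. Then*

$$\mathcal F=\Big\{\sum_jt_j\phi_j:\ \sum_jt_j^2/\lambda_j\le1\Big\}$$

*is admissible and $a(\mathcal F)=p/(2p+2)$.*

PROOF. The class is convex, symmetric, compact in $L_2$, and bounded by one by the Cauchy–Schwarz inequality. Estimate the first $N$ coefficients by the sample means of $Y\phi_j(X)$, and the others by zero. This projection estimate satisfies

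$$\mathbf E\|f_n-f\|_2^2\le N/n+\lambda_{N+1}. \tag{12}$$

Taking $N=\lceil n^{1/(p+1)}\rceil$ gives $a(\mathcal F)\ge p/(2p+2)$.

Let $p'>p$. There are infinitely many $N$ with $\lambda_N\ge N^{-p'}$. Moving to the last index with the same eigenvalue, we may assume that $\lambda_N>\lambda_{N+1}$, so that $\sum_{j\le N}\phi_j^2=N$.

Let $W=\sum_{j\le N}\xi_j\phi_j$ with independent standard normal $\xi_j$. Then $\mathbf E\|W\|_1=\sqrt{2N/\pi}$, and both $\|W\|_1$ and $\|W\|_2$ are 1-Lipschitz in $\xi$. Gaussian concentration gives

$$\mathbf P\{\|W\|_1\le\sqrt N/2\}\le e^{-N/25},\qquad\mathbf P\{\|W\|_2>2\sqrt N\}\le e^{-N/2}.$$

The difference of two independent copies of $W$ is distributed as $\sqrt2W$. By the union bound, for large $N$ there are $\lfloor e^{N/60}\rfloor$ functions in the span of $\phi_1,\dots,\phi_N$ with $L_2$ norms at most $2\sqrt N$ and mutual $L_1$ distances at least $\sqrt N/2$.

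Multiply them by $N^{-(p'+1)/2}/4$. They then belong to $\mathcal F$ and are $N^{-p'/2}/8$-separated. Take $n=\lfloor N^{p'+1}/60\rfloor$. For each of these functions $f$, the Kullback–Leibler divergence of its sample from the sample under the zero function is at most $n\|f\|_2^2\le N/240$. Fano's inequality gives $R_n(\mathcal F)\ge N^{-p'/2}/32$ for large $N$. Thus $a(\mathcal F)\le p'/(2p'+2)$. □

PROOF OF COROLLARY 1. By Mercer's theorem the unit ball is the ellipsoid of Lemma 4, and $\sum_j\lambda_j\phi_j(x)^2=k(x,x)\le1$. The eigenvalues are summable, so $p\ge1$. Each eigenspace is invariant, so the sum of the squares of an orthonormal basis of it is constant. Lemma 4 gives $a=p/(2p+2)<1/2$, and Theorem 2 applies. □

The examples in Theorems 4 and 5 have a common form. Let $\chi_1,\chi_2,\dots$ be characters of a compact abelian group such that all the $\chi_j$ and $\bar\chi_j$ are distinct. Given $a\in(1/4,1/2)$, define $p>1$ by $a=p/(2p+2)$, and put

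$$\mathcal F=\Big\{\operatorname{Re}\sum_jz_j\chi_j:\ \sum_jj^p|z_j|^2\le\Big(\sum_jj^{-p}\Big)^{-1}\Big\}. \tag{13}$$

This class is invariant, and $\sum_j|z_j|\le1$ for its members. Lemma 4 applies with the functions $\sqrt2\operatorname{Re}\chi_j$ and $\sqrt2\operatorname{Im}\chi_j$. Hence $a(\mathcal F)=a$, and by (12) the projection estimate satisfies

$$\mathbf E\|f_n-f\|_2^2=O(n^{-2a}). \tag{14}$$

We classify by the sign of $f_n$. For $f=0$ the excess error is zero. For other $f$ we use a comparison inequality of Audibert and Tsybakov [4]: if $\mu\{|f|\le t\}\le At^\alpha$ for all $t>0$, then for $q\ge2$

$$L_n-L^*\le\inf_{t>0}\big(At^{1+\alpha}+t^{1-q}\|f_n-f\|_q^q\big)\le(A+1)\|f_n-f\|_q^{q(1+\alpha)/(q+\alpha)}. \tag{15}$$

It follows by splitting the integral in (1) at $|f|=t$, since $|f|\le|f_n-f|$ wherever the sign is wrong.

PROOF OF THEOREM 4. In (13) take $\chi_j(x)=e^{2\pi i(jx_1+k_jx_2)}$, where $k_j$ is the integer nearest to $\sqrt2j$. These frequencies lie in a strip of irrational slope, as in the construction of Meyer's model sets [14].

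Let $v=(-\sqrt2,1)$ and $f\in\mathcal F\setminus\{0\}$. The coefficients of $f$ are summable and $|(j,k_j)\cdot v|\le1/2$. Therefore all directional derivatives $\partial_v^lf$ are continuous, and $s\mapsto f(x+sv)$ extends to an entire function. If all these derivatives vanished at one point, then $f$ would vanish on a dense line, hence everywhere.

By compactness, the torus is therefore covered by finitely many parallelograms with a side parallel to $v$, on each of which some $|\partial_v^lf|$ is bounded away from zero. Where $l=0$, the set $\{|f|\le t\}$ misses the parallelogram for small $t$. For $l\ge1$ we use the sublevel estimate (see [8]): if $|h^{(l)}|\ge\kappa$ on an interval, then $\{|h|\le t\}$ has length at most $A_l(t/\kappa)^{1/l}$ in that interval.

Fubini's theorem gives $\mu\{|f|\le t\}\le At^\alpha$, with $A$ and $\alpha>0$ depending on $f$. By (14), (15) with $q=2$, and Jensen's inequality,

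$$\mathbf EL_n-L^*=O\big(n^{-2a(1+\alpha)/(2+\alpha)}\big),$$

and $2a(1+\alpha)/(2+\alpha)>a$. □

PROOF OF THEOREM 5. *(i)* Let $S$ consist of the continuous members of $\mathcal F$. It is dense, by (10) with continuous $\psi_k$. Let $\mathcal A$ be the set of members of $S$ that take both positive and negative values. Some $h\in S$ is nonconstant. For a suitable $u$ the function $(h-h\circ u)/2$ is then nonzero and has mean zero, so $\mathcal A$ is nonempty.

Fix $f\in\mathcal A$. By connectedness, $f(x_0)=0$ at some point. By transitivity and symmetry, there is $e\in S$ with $e(x_0)>0$. For small $\delta>0$ and $|t|\le1$, put

$$w_t=(1-2\delta)f+\delta te .$$

All members of $w_t+\delta S$ lie in $S$ and are within uniform distance $4\delta$ of $f$. They therefore lie in $\mathcal A$ if $\delta$ is small enough.

Choose a neighborhood $V$ of $x_0$ on which $e>0$ and $|f|\le\delta e$. It has positive measure, and the function $\zeta=-(1-2\delta)f/(\delta e)$ maps it into $[-1,1]$. Put $\sigma=C_n(\mathcal F)/2$, which lies in $(0,1)$ by (6).

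Cover $[-1,1]$ by at most $2/\sigma$ intervals of radius $\sigma$ centered in it. For one of the centers $t$, the set $U=\{x\in V:|\zeta(x)-t|\le\sigma\}$ has measure at least $\sigma\mu(V)/2$. On $U$ we have $|w_t|=\delta e|t-\zeta|\le\delta\sigma$. By (5), (P1) and (7),

$$C_n(w_t+\delta S)\ge\delta\mu(U)\big(C_n(\mathcal F)-\sigma\big)\ge\frac{\delta\mu(V)}8\,C_n(\mathcal F)^2 .$$

Since $a(\mathcal F)\le1/2$, Lemma 2 shows that for every $b>a(\mathcal F)$ we have $C_n(\mathcal F)\ge n^{-b}$ infinitely often. Lemma 3 gives $c(\mathcal F)\le2a(\mathcal F)$.

*(ii), finite dimension $d$.* There is a homomorphism $\xi$ from the character group to $\mathbb Q^d$ whose kernel is the torsion subgroup. Let $S$ consist of the trigonometric polynomials in $\mathcal F$. It is dense, since the $\psi_k$ in (10) can be nonnegative trigonometric polynomials. For $f=\sum_\chi z_\chi\chi$, let $\Lambda f$ list the numbers

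$$\sum_\chi z_\chi\,\xi(\chi)^\alpha,\qquad|\alpha|<m .$$

Let $f\in S\cap\ker\Lambda$. Its characters generate the product of $\mathbb Z^k$, for some $k\le d$, and a finite group. So $f$ factors through a quotient of $G$ that is the product of a $k$-dimensional torus and a finite group, and $\mu$ is mapped to the Haar measure of this quotient.

The map $\xi$ is injective on $\mathbb Z^k$, so the frequency of $\chi$ on that torus is a linear function of $\xi(\chi)$. Hence all derivatives of $f$ of order less than $m$ vanish at the identity of the torus. It follows that $\mu\{|f|\le A/n\}\ge\kappa n^{-d/m}$, with positive $A$ and $\kappa$ depending on $f$.

By (7), Assumption 1 holds for every $b>a(\mathcal F)+d/m$. Apply Theorem 1 and let $m\to\infty$.

*(ii), infinite dimension.* In (13) choose characters that are independent over $\mathbb Z$. Under $\mu$ they are independent random variables, uniform on the circle. Thus $f$ is a sum of independent terms distributed as $|z_j|\cos\Theta$, with $\Theta$ uniform. The same is true of $f_n-f$ given the sample, with other coefficients. Khintchine's inequality gives $\|f_n-f\|_q\le A_q\|f_n-f\|_2$ for every finite $q$.

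If $f$ has exactly one nonzero term, then $\mu\{|f|\le t\}=O(t)$. Suppose that it has at least two. Each has a density in $L_r(\mathbb R)$ for all $1\le r<2$. By Young's convolution inequality their sum, and therefore $f(X)$, has a density in $L_r(\mathbb R)$ for all finite $r\ge1$. In both cases $\mu\{|f|\le t\}=O(t^\alpha)$ for every $\alpha\in(0,1)$.

The exponent in (15) is less than 2 and tends to 2 as $\alpha\to1$ and $q\to\infty$. By (14) and Jensen's inequality, $\mathbf EL_n-L^*=O(n^{-\gamma})$ for every $f\in\mathcal F$ and every $\gamma<2a$. □

PROOF OF THEOREM 6. Choose integers $N_1<N_2<\dots$ such that $r_n\le4^{-k-2}$ for $n>N_k$. Divide $[0,1)$ into consecutive intervals $B_1,B_2,\dots$ of lengths $2^{-k}$, and divide $B_k$ into $N_k$ equal cells. Enumerate all cells as $J_1,J_2,\dots$. For $t\in[-1,1]^{\mathbb N}$ define

$$f_t(x)=\frac12\Big(2^{-k}t_i+\sum_{j\ge1}\frac{t_j\,\mu(J_j)}{(k+1)^j}\Big),\qquad x\in J_i\subset B_k .$$

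These functions are bounded by one. The map $t\mapsto f_t$ is linear and continuous from the product topology to $L_1$, so its image $\mathcal F$ is compact and admissible.

Let $n\le N_k$ and $J_i\subset B_k$. Changing $t_i$ from $-1$ to $1$ raises $f_t$ by at least $2^{-k}$ on $J_i$, and changes it by at most $2\mu(J_i)$ in $L_1$. The two samples are thus at total variation distance at most $n\mu(J_i)\le1/2$. If the coordinates of $t$ are independent random signs, every estimate has average risk at least $2^{-k}\mu(J_i)/4$ on $J_i$. Summing over the cells of $B_k$ gives $R_n(\mathcal F)\ge4^{-k-1}$. This is at least $r_n$ for $N_{k-1}<n\le N_k$.

Now let $t\ne0$, and let $t_j$ be its first nonzero coordinate. As $k\to\infty$, the series in $f_t$ is asymptotic to $t_j\mu(J_j)k^{-j}$, which dominates $2^{-k}$. So $f_t$ has the same sign on all $B_k$ with large $k$. The decisions that are constant on each cell, and constant outside finitely many cells, form a countable list $g^{(1)},g^{(2)},\dots$. This list contains a Bayes decision for every $f\in\mathcal F$.

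Among the first $n$ decisions of the list, select the first one whose empirical error is within $n^{-1/4}$ of the smallest. By Hoeffding's inequality, with probability at least $1-2ne^{-\sqrt n/2}$, all $n$ empirical errors are within $n^{-1/4}/2$ of the true errors. On this event, for fixed $f$ and large $n$, the first Bayes decision of the list qualifies and its finitely many predecessors do not. Thus $\mathbf EL_n-L^*\le2ne^{-\sqrt n/2}$ eventually, and $c(\mathcal F)=\infty$. □

## References

[1] Antos, A.: Lower bounds for the rate of convergence in nonparametric pattern recognition. Preprint (1999); *Theoretical Computer Science* 284 (2002) 3–24

[2] Antos, A., Györfi, L. and Kohler, M.: Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference* 83 (2000) 91–100

[3] Antos, A. and Lugosi, G.: Strong minimax lower bounds for learning. *Machine Learning* 30 (1998) 31–56

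[4] Audibert, J.-Y. and Tsybakov, A. B.: Fast learning rates for plug-in classifiers. *Annals of Statistics* 35 (2007) 608–633

[5] Birgé, L.: On estimating a density using Hellinger distance and some other strange facts. *Probability Theory and Related Fields* 71 (1986) 271–291

[6] Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A.: A theory of universal learning. arXiv:2011.04483 (2020)

[7] Caponnetto, A. and De Vito, E.: Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7 (2007) 331–368

[8] Carbery, A., Christ, M. and Wright, J.: Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society* 12 (1999) 981–1015

[9] Devroye, L., Györfi, L. and Lugosi, G.: *A Probabilistic Theory of Pattern Recognition.* Springer (1996)

[10] Devroye, L. and Lugosi, G.: *Combinatorial Methods in Density Estimation.* Springer (2001)

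[11] Fan, K.: Minimax theorems. *Proceedings of the National Academy of Sciences USA* 39 (1953) 42–47

[12] Hanneke, S. and Moran, S.: A theory of universal agnostic learning. arXiv:2601.20961 (2026)

[13] Langford, J. and Zadrozny, B.: Estimating class membership probabilities using classifier learners. In *Proceedings of AISTATS* (2005)

[14] Meyer, Y.: *Algebraic Numbers and Harmonic Analysis.* North-Holland (1972)

[15] Pisier, G.: Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20 (1975) 326–350

[16] Yang, Y.: Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Transactions on Information Theory* 45 (1999) 2271–2284

[17] Yatracos, Y. G.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13 (1985) 768–774
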